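# SHARP VOLUME RULES FOR COMBINATIONS OF ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seeger's calculus rules describe the convex hull, the inverse sum, the Minkowski sum and the intersection of $p$ centered ellipsoids by families of ellipsoids. We bound the volume error made when a single member replaces the family. The bounds hold for projections (convex hull, Minkowski sum) or sections (inverse sum, intersection) of any dimension $k$, and the original rules correspond to $k=1$. Our constants are best possible for the Minkowski sum and the inverse sum for all $k$ and $p$, and for the intersection when $p$ divides $k$. For the convex hull we obtain the factor $e^{p-1}$; no factor independent of $k$ can be smaller than $2^{(p-1)/2}$.

## 1. INTRODUCTION

Let $P_n$ be the cone of symmetric positive semidefinite $n\times n$ matrices. Each $A\in P_n$ determines a centered, possibly flat, ellipsoid $E(A)\subset\mathbb R^n$ with support function $h_{E(A)}(x)=\langle x,Ax\rangle^{1/2}$. Write $\Lambda$ for the simplex of nonnegative $\alpha\in\mathbb R^p$ with $\sum\alpha_i=1$, and $\Lambda^+$ for its relative interior. Seeger [16, Theorems 2.1–2.4] proved that, for all $A_1,\dots,A_p\in P_n$,

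$$\operatorname{co}\bigcup_i E(A_i)=\bigcup_{\alpha\in\Lambda}E\Big(\sum_i\alpha_iA_i\Big),\tag{1.1}$$

$$E(A_1)\otimes\dots\otimes E(A_p)=\bigcup_{\alpha\in\Lambda^+}E(\alpha_1A_1\square\cdots\square\alpha_pA_p),\tag{1.2}$$

$$E(A_1)+\dots+E(A_p)=\bigcap_{\alpha\in\Lambda^+}E\Big(\sum_i A_i/\alpha_i\Big),\tag{1.3}$$

$$E(A_1)\cap\dots\cap E(A_p)=\bigcap_{\alpha\in\Lambda^+}E\big((A_1/\alpha_1)\square\cdots\square(A_p/\alpha_p)\big).\tag{1.4}$$

The inverse sum on the left of (1.2) is $\bigcup_{\alpha\in\Lambda}\bigcap_i\alpha_iE(A_i)$. The parallel sum $\square$ is the infimal convolution of quadratic forms.

In state estimation one keeps a single member of such a family, often the one of optimal volume [8, 10, 11]. The rules do not say how close that member is to the set it replaces. Chirikjian and Shiffman [6] gave upper and lower bounds for the volume of a sum of ellipsoids. Semidefinite programming shows that a centered ellipsoid enclosing the set contains a member of the family after a dilation. The dilation factor is $\sqrt{\pi/2}$ for sums, by Nesterov's theorem (see [4]), and of order $\sqrt{\log p}$ for intersections [14]. In terms of volume these factors are exponential in the dimension. So are the sharp bounds of Ball [1, 2] for zonoids and their polars, which disregard the number of summands.

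This note shows that, for fixed $p$, the volume error is bounded for the two inner rules and polynomial in the dimension for the two outer rules. To state the constants, put $a(0)=1$ and

$$a(s)=\Gamma(1+s/2)\,(2e/s)^{s/2},\qquad b(s)=a(2s)/a(s).$$

Given $k\ge1$, let $k_1,\dots,k_p$ be nonnegative integers with sum $k$ which differ from one another by at most one. Define

$$D_{k,p}=\frac{\prod_i b(k_i)}{b(k)},\qquad S_{k,p}=\frac{\prod_i a(k_i)}{a(k)},\qquad T_{k,p}=\frac{a(k/p)^p}{a(k)}.$$

Section 2 establishes the following bounds for the ratio of $k$-dimensional volumes.

| Combination | Factor | Optimality |
|---|---|---|
| Convex hull | $\min\{e^{p-1},k^{k/2}\}$ | best constant is at least $D_{k,p}$ |
| Inverse sum | $D_{k,p}$ | best possible |
| Minkowski sum | $S_{k,p}$ | best possible |
| Intersection | $\min\{T_{k,p},k^{k/2}\}$ | best possible if $p$ divides $k$ |

All four factors equal $1$ when $k=1$, and the statements are then (1.1)–(1.4), written with support or radial functions. We do not determine the exact constant for the convex hull in general, nor for the intersection when $k>1$ and $p$ does not divide $k$.

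We need four lemmas. Throughout, $\omega_s=\pi^{s/2}/\Gamma(1+s/2)$, and $C^\circ$ is the polar of $C$. For integers $r\ge0$, with $0^0=1$,

$$r^{r/2}\omega_r=\frac{(2\pi e)^{r/2}}{a(r)},\qquad r!\,r^{-r/2}\omega_r=(2\pi/e)^{r/2}\,b(r).\tag{1.5}$$

**LEMMA 1.1.** *The functions $\log a$ and $\log b$ are increasing and strictly concave on $[0,\infty)$, and $-(\log a)''(s)\le 1/(2s^2)$ for $s>0$. Moreover $D_{k,p}\le2^{(p-1)/2}$. For fixed $p$ and $k\to\infty$,*

$$D_{k,p}\to2^{(p-1)/2},\qquad S_{k,p}\sim T_{k,p}\sim p^{-p/2}(\pi k)^{(p-1)/2}.$$

PROOF: Let $\Psi=\Gamma'/\Gamma$ and $\theta(t)=1/t-1/(e^t-1)$, so that $0<\theta<1/2$. The classical formula $\Psi(1+x)-\log x=\int_0^\infty e^{-xt}\theta(t)\,dt$ gives

$$(\log a)'(s)=\int_0^\infty e^{-st}\theta(2t)\,dt,\qquad (\log b)'(s)=\frac12\int_0^\infty e^{-st}\Big(\frac1t-\frac1{\sinh t}\Big)dt.$$

Both kernels are positive, and the first sentence of the lemma follows. Stirling's formula gives $a(s)\sim\sqrt{\pi s}$, so $b$ increases to $\sqrt2$. Together with $b(k_1)\le b(k)$, this proves the rest. □

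The next lemma is the geometric Brascamp–Lieb inequality with its reverse form. It is quoted from Barthe [3].

**LEMMA 1.2.** *Let $\Pi_j$ be finitely many orthogonal projections of $\mathbb R^k$ onto nonzero subspaces $F_j$, and let $c_j>0$ satisfy $\sum c_j\Pi_j=I$. For integrable functions $f_j\ge0$ on $F_j$ and convex bodies $C_j\subset F_j$,*

$$\int_{\mathbb R^k}\prod_j f_j(\Pi_jx)^{c_j}dx\le\prod_j\Big(\int_{F_j}f_j\Big)^{c_j},\qquad \operatorname{vol}\Big(\sum_jc_jC_j\Big)\ge\prod_j(\operatorname{vol}C_j)^{c_j}.$$

To apply it to arbitrary ellipsoids we use a normalisation of Lewis type, as in [1, 13], followed by a decomposition into nested projections.

**LEMMA 1.3.** *Let $A_1,\dots,A_p\in P_k$ have nonsingular sum, and put*

$$K=\sum_iE(A_i),\qquad v=\inf_{\alpha\in\Lambda^+}\operatorname{vol}E\Big(\sum_iA_i/\alpha_i\Big).$$

*After a linear change of coordinates, $v=\omega_k$, and there are numbers $c_{ir}\ge0$ and orthogonal projections $\Pi_{ir}$ of rank $r$ $(1\le i\le p,\ 0\le r\le k)$ such that*

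$$\sum_{i,r}c_{ir}\Pi_{ir}=I,\qquad \sqrt k\,h_K(x)\ge\sum_{i,r}c_{ir}\sqrt r\,|\Pi_{ir}x|,\tag{1.6}$$

$$\sum_{i,r}c_{ir}\,r=k,\qquad \prod_{i,r}a(r)^{c_{ir}}\le\prod_ia(k_i),\qquad\prod_{i,r}b(r)^{c_{ir}}\le\prod_ib(k_i).\tag{1.7}$$

PROOF: Consider only the indices with $A_i\ne0$, which does not change $v$. The determinant of $\sum A_i/\alpha_i$ tends to infinity when a weight tends to zero, so it has a minimiser $\alpha$. Choose coordinates in which $\sum A_i/\alpha_i=I$. Then $v=\omega_k$.

Put $Q_i=A_i/\alpha_i$, and put $Q_i=0$ for the discarded indices. By the Lagrange condition, $\operatorname{tr}Q_i$ is proportional to $\alpha_i$. Since $\sum Q_i=I$, we get $\operatorname{tr}Q_i=k\alpha_i$, and therefore

$$\sqrt k\,h_K(x)=\sum_i(\operatorname{tr}Q_i)^{1/2}\langle x,Q_ix\rangle^{1/2}.$$

Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $Q_i$. They lie in $[0,1]$; put $\lambda_0=1$ and $\lambda_{k+1}=0$. Set $c_{ir}=\lambda_r-\lambda_{r+1}$, and let $\Pi_{ir}$ project onto the span of the first $r$ vectors of a corresponding orthonormal eigenbasis. Then $\sum_rc_{ir}=1$ and $Q_i=\sum_rc_{ir}\Pi_{ir}$. The Cauchy–Schwarz inequality gives

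$$\sum_rc_{ir}\sqrt r\,|\Pi_{ir}x|\le(\operatorname{tr}Q_i)^{1/2}\langle x,Q_ix\rangle^{1/2}.\tag{1.8}$$

This proves (1.6). Taking traces gives the first relation of (1.7).

Let $\psi$ be $\log a$ or $\log b$, and let $d=\lfloor k/p\rfloor$. Let $\ell$ be the affine function agreeing with $\psi$ at $d$ and $d+1$. By strict concavity, $\psi<\ell$ at every other nonnegative integer. Since the $c_{ir}$ have sum $p$,

$$\sum_{i,r}c_{ir}\psi(r)\le p\,\ell(k/p)=\sum_i\psi(k_i).\tag{1.9}$$

□

The last lemma replaces the indicator of an ellipsoid by a Gaussian function. The point is that $t$ does not depend on $s$.

**LEMMA 1.4.** *Let $\nu$ be a nonzero finite measure on $\mathbb R^k$ with an even log-concave density, and let $Y$ be a positive definite quadratic form. There exists $t>0$ such that*

$$\int e^{-tY}d\nu\le\Gamma(1+s/2)\,t^{-s/2}\;\nu\{Y\le1\}\qquad\text{for all }s\ge0.$$

PROOF: Cordero-Erausquin and Rotem [7, Corollary 2] proved that $u\mapsto\nu(e^u\mathcal E)$ is log-concave for every even log-concave measure $\nu$ and every centered ellipsoid $\mathcal E$. Put $V(r)=\nu\{Y\le r\}$, which is positive for $r>0$. The function $u\mapsto\log V(e^u)$ is thus concave and nondecreasing. If $\kappa\ge0$ is a supergradient at $0$, then $V(r)\le V(1)r^\kappa$ for all $r>0$. Hence, for every $t>0$,

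$$\int e^{-tY}d\nu=\int_0^\infty te^{-tr}V(r)\,dr\le V(1)\,\Gamma(1+\kappa)\,t^{-\kappa}.$$

Choose $t=e^{\Psi(1+\kappa)}$. The convex function $\sigma\mapsto\log\Gamma(1+\sigma)-\sigma\log t$ then has its minimum at $\kappa$. We may therefore replace $\kappa$ by any $s/2\ge0$. □

## 2. VOLUME RULES FOR COMBINATIONS OF CENTERED ELLIPSOIDS

In this section $A_1,\dots,A_p\in P_n$ are arbitrary, and $F\subset\mathbb R^n$ is a subspace of dimension $k\ge1$, identified with $\mathbb R^k$. We write $C|F$ for the orthogonal projection of $C$ onto $F$. Volumes are $k$-dimensional.

The set $E(A)|F$ is the ellipsoid of the compression of $A$ to $F$, and compression is linear. Projection also commutes with sums and convex hulls. Statements about projections therefore reduce to the case $F=\mathbb R^n=\mathbb R^k$.

For sections, let $q_A(x)=\sup_y\{2\langle x,y\rangle-\langle y,Ay\rangle\}$. This is the squared gauge of $E(A)$, and it is finite exactly on the range of $A$. Conjugacy gives $q_{A\square B}=q_A+q_B$ and $q_{tA}=q_A/t$. The inverse sum is the set $\{\sum_i\sqrt{q_{A_i}}\le1\}$.

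If $F$ is not contained in the range of every $A_i$, all the sections considered below have volume zero. Otherwise

$$q_{A_i}(x)=\langle x,B_ix\rangle\quad(x\in F)\tag{2.1}$$

for positive definite matrices $B_i\in P_k$. Every positive definite collection $B_1,\dots,B_p$ arises in this way.

One example will serve for all the lower bounds. Let $\Pi_1,\dots,\Pi_p$ be the projections onto mutually orthogonal subspaces of $\mathbb R^k$ of dimensions $k_1,\dots,k_p$. Put

$$Z=\sum_iE(\Pi_i)=\{x:\max_i|\Pi_ix|\le1\},\qquad Z^\circ=\operatorname{co}\bigcup_iE(\Pi_i).$$

Then $\operatorname{vol}Z=\prod\omega_{k_i}$. Integrating $\exp(-\sum|\Pi_ix|)$ gives $k!\operatorname{vol}Z^\circ=\prod k_i!\,\omega_{k_i}$. The product $\prod\alpha_i^{k_i}$ is maximal on $\Lambda$ at $\alpha_i=k_i/k$. Hence (1.5) yields

$$\frac{\inf_{\Lambda^+}\operatorname{vol}E(\sum\Pi_i/\alpha_i)}{\operatorname{vol}Z}=S_{k,p},\qquad \frac{\operatorname{vol}Z^\circ}{\max_\Lambda\operatorname{vol}E(\sum\alpha_i\Pi_i)}=D_{k,p}.\tag{2.2}$$

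We begin with the convex hull.

**THEOREM 2.1.** (Volume rule for the convex hull). *Let $K=\operatorname{co}\bigcup_iE(A_i)$. Then*

$$\operatorname{vol}(K|F)\le\min\{e^{p-1},k^{k/2}\}\,\max_{\alpha\in\Lambda}\operatorname{vol}\Big(E\Big(\sum_i\alpha_iA_i\Big)\Big|F\Big).$$

*The factor cannot be replaced by a number smaller than $D_{k,p}$.*

PROOF: The last assertion follows from (2.2). For the inequality, take $F=\mathbb R^k$ and $p\ge2$. Replacing $A_i$ by $A_i+\varepsilon I$ and letting $\varepsilon\to0$, we may assume that every $A_i$ is nonsingular. Write $A(\alpha)=\sum\alpha_iA_i$.

The factor $k^{k/2}$ comes from John's classical argument. Choose coordinates in which $A(\alpha)=I$ at a maximiser of $\det A(\alpha)$. Differentiating towards the $i$th vertex of $\Lambda$ gives $\operatorname{tr}A_i\le k$. Thus $A_i\preceq kI$, and $K$ lies in the ball of radius $\sqrt k$.

To obtain the factor $e^{p-1}$, consider

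$$g(x,\alpha)=\tfrac12\langle x,A(\alpha)^{-1}x\rangle=\sup_y\big\{\langle x,y\rangle-\tfrac12\langle y,A(\alpha)y\rangle\big\}.$$

This function is jointly convex on $\mathbb R^k\times\Lambda$. By (1.1), $\varphi(x)=\min_\alpha g(x,\alpha)$ is half the squared gauge of $K$. Consequently

$$\int e^{-\varphi}=\frac{(2\pi)^{k/2}}{\omega_k}\operatorname{vol}K,\qquad w(\alpha):=\int e^{-g(x,\alpha)}dx=\frac{(2\pi)^{k/2}}{\omega_k}\operatorname{vol}E(A(\alpha)).\tag{2.3}$$

Scale the $(p-1)$-dimensional Lebesgue measure $d\alpha$ on $\Lambda$ so that $\int_\Lambda w\,d\alpha=1$. Define

$$f(x)=\int_\Lambda e^{-g(x,\alpha)}d\alpha,\qquad \bar g(x)=\frac1{f(x)}\int_\Lambda g(x,\alpha)e^{-g(x,\alpha)}d\alpha.$$

Then $f$ is a mixture of centered Gaussian densities, and $\int f\bar g=k/2$. Its covariance matrix is $A(\beta)$, where $\beta=\int_\Lambda\alpha\,w(\alpha)\,d\alpha\in\Lambda$. The entropy of $f$ is finite and does not exceed that of the Gaussian density with the same covariance. That is, $-\int f\log f\le\log w(\beta)+k/2$, or

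$$\int f\,(\log f+\bar g)\ge-\log w(\beta).\tag{2.4}$$

Fix $0<\lambda<1$ and $x,z\in\mathbb R^k$. Choose $\gamma\in\Lambda$ with $g(z,\gamma)=\varphi(z)$. In the integral defining $f((1-\lambda)x+\lambda z)$, keep only the subset $(1-\lambda)\Lambda+\lambda\gamma$ of $\Lambda$. The convexity of $g$, followed by Jensen's inequality, gives

$$\begin{aligned}f((1-\lambda)x+\lambda z)&\ge(1-\lambda)^{p-1}e^{-\lambda\varphi(z)}\int_\Lambda e^{-(1-\lambda)g(x,\alpha)}d\alpha\\&\ge(1-\lambda)^{p-1}e^{-\lambda\varphi(z)}f(x)e^{\lambda\bar g(x)}.\end{aligned}$$

Put $u=f\exp\big[\tfrac{\lambda}{1-\lambda}(\log f+\bar g)\big]$, so that $u^{1-\lambda}=fe^{\lambda\bar g}$. The Prékopa–Leindler inequality now yields

$$1=\int f\ge(1-\lambda)^{p-1}\Big(\int e^{-\varphi}\Big)^\lambda\Big(\int u\Big)^{1-\lambda}.$$

By Jensen's inequality and (2.4), $(\int u)^{1-\lambda}\ge w(\beta)^{-\lambda}$. Therefore

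$$\int e^{-\varphi}\le(1-\lambda)^{-(p-1)/\lambda}\,w(\beta).$$

Let $\lambda\to0$ and use (2.3). □

REMARK 2.1. By Lemma 1.1, the best factor valid in all dimensions lies between $2^{(p-1)/2}$ and $e^{p-1}$. Shrinking a fibre towards one of its points is an idea of Rogers and Shephard [15]. Comparing volume with entropy under convexity is in the spirit of Bobkov and Madiman [5].

For the inverse sum the constant can be found exactly.

**THEOREM 2.2.** (Volume rule for the inverse sum). *Let $K=E(A_1)\otimes\dots\otimes E(A_p)$. Then*

$$\operatorname{vol}(K\cap F)\le D_{k,p}\,\sup_{\alpha\in\Lambda^+}\operatorname{vol}\big(E(\alpha_1A_1\square\cdots\square\alpha_pA_p)\cap F\big).$$

*The constant is best possible for all $k$ and $p$.*

PROOF: We may assume (2.1). Put $C=\sum_iE(B_i)$. The section of $K$ is $C^\circ$, and the section of the ellipsoid with parameter $\alpha$ is $E(\sum B_i/\alpha_i)^\circ$. A centered ellipsoid and its polar have volume product $\omega_k^2$. The assertion is therefore

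$$\operatorname{vol}C^\circ\cdot\inf_{\alpha\in\Lambda^+}\operatorname{vol}E\Big(\sum_iB_i/\alpha_i\Big)\le D_{k,p}\,\omega_k^2.\tag{2.5}$$

We prove (2.5) for all $B_i\in P_k$ with nonsingular sum. Its left side is invariant under linear changes of coordinates, so we may use the coordinates of Lemma 1.3.

Apply Lemma 1.2 to the functions $e^{-\sqrt r|y|}$ on the ranges of the $\Pi_{ir}$, omitting terms with $rc_{ir}=0$. By (1.5), (1.6) and (1.7),

$$k!\,k^{-k/2}\operatorname{vol}C^\circ=\int e^{-\sqrt k\,h_C}\le\prod_{i,r}\big[(2\pi/e)^{r/2}b(r)\big]^{c_{ir}}\le(2\pi/e)^{k/2}\prod_ib(k_i).$$

Dividing by $k!\,k^{-k/2}\omega_k=(2\pi/e)^{k/2}b(k)$ gives $\operatorname{vol}C^\circ\le D_{k,p}\omega_k$, which is (2.5).

For optimality, take $B_i=\Pi_i+\varepsilon I$. As $\varepsilon\to0$, $\operatorname{vol}C^\circ$ tends to $\operatorname{vol}Z^\circ$. Moreover $E(\sum B_i/\alpha_i)^\circ\subset E(\sum\alpha_i\Pi_i)$ for every $\alpha\in\Lambda^+$. Now use (2.2). □

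For the Minkowski sum we can also identify the extremal collections when $p\le k$.

**THEOREM 2.3.** (Volume rule for the Minkowski sum). *Let $K=E(A_1)+\dots+E(A_p)$. Then*

$$\inf_{\alpha\in\Lambda^+}\operatorname{vol}\Big(E\Big(\sum_iA_i/\alpha_i\Big)\Big|F\Big)\le S_{k,p}\operatorname{vol}(K|F).$$

*The constant is best possible for all $k$ and $p$. If $p\le k$ and $\operatorname{vol}(K|F)>0$, equality holds if and only if the ellipsoids $E(A_i)|F$ have dimensions $k_1,\dots,k_p$, in some order.*

PROOF: Take $F=\mathbb R^k$. If $\sum A_i$ is singular, both sides vanish. Otherwise use the coordinates of Lemma 1.3. By (1.6),

$$\sqrt k\,K\supset\sum_{i,r}c_{ir}\sqrt r\,E(\Pi_{ir}).\tag{2.6}$$

Lemma 1.2, with (1.5) and (1.7), gives

$$k^{k/2}\operatorname{vol}K\ge\prod_{i,r}\big(r^{r/2}\omega_r\big)^{c_{ir}}\ge\frac{(2\pi e)^{k/2}}{\prod_ia(k_i)}=\frac{k^{k/2}\omega_k}{S_{k,p}}.$$

This is the required inequality, and (2.2) shows that it is sharp.

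Suppose that the ellipsoids have dimensions $k_1,\dots,k_p$ and that $\operatorname{vol}K>0$. Their spans form a direct sum, so a linear map carries them to the ellipsoids $E(\Pi_i)$. Equality then holds by (2.2).

Conversely, suppose that equality holds and that $d=\lfloor k/p\rfloor\ge1$. Equality in (1.9) forces $c_{ir}=0$ unless $r\in\{d,d+1\}$. The two convex bodies in (2.6) have the same volume, so they coincide. Thus (1.8) is an equality for all $i$ and $x$.

If $c_{id}$ and $c_{i,d+1}$ were both positive, (1.8) would be strict for a unit vector in the range of $\Pi_{i,d+1}-\Pi_{id}$. Hence each $Q_i$ is a projection of rank $d$ or $d+1$. These ranks add up to $k$, as required. □

REMARK 2.2. For $p\ge k$ the constants are

$$D_{k,p}=\frac{(2e/\pi)^{k/2}}{b(k)},\qquad S_{k,p}=\frac{(\pi e/2)^{k/2}}{a(k)}.$$

In this range Theorems 2.2 and 2.3 follow readily from Ball's inequalities [1, 2]; see also Lutwak, Yang and Zhang [13]. The new range is $p<k$. There the constants are strictly smaller, by the strict concavity in Lemma 1.1. Li, Xi and Zhang [12] used the Brascamp–Lieb method for isotropic families of projections of one fixed rank. Here the matrices are arbitrary, and only their number is prescribed.

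It remains to treat the intersection.

**THEOREM 2.4.** (Volume rule for the intersection). *Let $K=E(A_1)\cap\dots\cap E(A_p)$. Then*

$$\inf_{\alpha\in\Lambda^+}\operatorname{vol}\Big(E\big((A_1/\alpha_1)\square\cdots\square(A_p/\alpha_p)\big)\cap F\Big)\le\min\{T_{k,p},k^{k/2}\}\operatorname{vol}(K\cap F).$$

*The factor cannot be replaced by a number smaller than $S_{k,p}$. In particular it is best possible when $p$ divides $k$.*

PROOF: We may assume (2.1) and $p\ge2$. Put $Y_i(x)=\langle x,B_ix\rangle$. The sections in question are

$$C=\{\max_iY_i\le1\},\qquad \mathcal E_\alpha=\Big\{\sum_i\alpha_iY_i\le1\Big\}.$$

The infimum of $\operatorname{vol}\mathcal E_\alpha$ over $\Lambda^+$ is its minimum over $\Lambda$. If the minimising ellipsoid is the unit ball, then $B_i\preceq kI$, as in Theorem 2.1. So $C$ contains the ball of radius $k^{-1/2}$, which gives the factor $k^{k/2}$.

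For the factor $T_{k,p}$, we choose positive numbers $t_1,\dots,t_p$ one after another and consider

$$I_j=\int_{\mathbb R^k}\prod_{i\le j}e^{-t_iY_i}\prod_{i>j}\mathbf 1_{\{Y_i\le1\}}\,dx\qquad(0\le j\le p).$$

Suppose that $t_1,\dots,t_{j-1}$ have been chosen. The density $\prod_{i<j}e^{-t_iY_i}\prod_{i>j}\mathbf 1_{\{Y_i\le1\}}$ is even, log-concave, integrable and positive near the origin. Lemma 1.4, applied to this density and to $Y_j$, provides $t_j>0$ such that

$$I_j\le\Gamma(1+s/2)\,t_j^{-s/2}\,I_{j-1}\qquad\text{for all }s\ge0.$$

Since $I_0=\operatorname{vol}C$, it follows that

$$I_p\le\operatorname{vol}C\;\prod_i\Gamma(1+s_i/2)\,t_i^{-s_i/2}\qquad\text{for all }s_1,\dots,s_p\ge0.\tag{2.7}$$

Now that all the $t_i$ are fixed, put $\tau=\sum t_i$, $\alpha_i=t_i/\tau$ and $s_i=k\alpha_i$. Then $\alpha\in\Lambda^+$, and

$$I_p=\tau^{-k/2}\,\Gamma(1+k/2)\operatorname{vol}\mathcal E_\alpha,\qquad\prod_it_i^{-s_i/2}=\tau^{-k/2}k^{k/2}\prod_is_i^{-s_i/2}.$$

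Substitute these in (2.7). Since $\sum s_i=k$ and $\log a$ is concave,

$$\frac{\operatorname{vol}\mathcal E_\alpha}{\operatorname{vol}C}\le\frac{\prod_ia(s_i)}{a(k)}\le T_{k,p}.$$

Finally, take $B_i=\Pi_i+\varepsilon I$. Then $C\subset Z$, and $\max_\Lambda\det\sum\alpha_iB_i$ is continuous in $\varepsilon$. Letting $\varepsilon\to0$ and using (2.2) gives the lower bound $S_{k,p}$. This equals $T_{k,p}$ when $p$ divides $k$. □

REMARK 2.3. For $p\le k$ the constant is nearly optimal even when $p$ does not divide $k$. With $d=\lfloor k/p\rfloor$, Lemma 1.1 shows that $\log a$ exceeds its chord on $[d,d+1]$ by at most $1/(16d^2)$. Therefore

$$S_{k,p}\le T_{k,p}\le e^{p/(16d^2)}S_{k,p}.$$

Vaaler [17] exchanged indicators for Gaussian functions one at a time to bound sections of products of balls. In his argument the Gaussian is fixed by the dimension of each ball. In ours it is adapted to the remaining factors through Lemma 1.4, so that the ranks play no part. The resulting induction resembles Gurvits's proof of the van der Waerden inequality [9].

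Theorem 2.4 indeed contains an inequality of that type. Let $B_i\in P_k$ satisfy $\sum B_i=I$ and $\operatorname{tr}B_i=k/p$. Uniform weights then maximise the concave function $\log\det\sum\alpha_iB_i$. Applying the theorem to $B_i+\varepsilon I$ and letting $\varepsilon\to0$, we obtain

$$\operatorname{vol}\{x:\langle x,B_ix\rangle\le1\text{ for all }i\}\ge(\omega_{k/p})^{p}.$$

For $p=k$ the right side is $2^k$, the volume of the cube $[-1,1]^k$.

## 3. APPLICATION: EXTREMAL ELLIPSOIDS OF A COMBINATION

One might hope to lower the sharp constants of Section 2 by using ellipsoids outside the four families. We show that this is impossible in the worst case.

For a centered convex body $K\subset\mathbb R^n$, let $\mathcal L(K)$ be the enclosing ellipsoid of least volume, and $\mathcal J(K)$ the inscribed ellipsoid of greatest volume. Both are unique and centered, and $\mathcal J(K^\circ)=\mathcal L(K)^\circ$.

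**PROPOSITION 3.1.** (Outer approximation). *Let $K\subset\mathbb R^n$ have nonempty interior.*

*(i) If $K$ is a Minkowski sum of $p$ centered ellipsoids, then $\operatorname{vol}\mathcal L(K)\le S_{n,p}\operatorname{vol}K$, and this constant is best possible. The infimum of the volumes in the family (1.3) is at most $2^{(p-1)/2}\operatorname{vol}\mathcal L(K)$.*

*(ii) If $K$ is an intersection of $p$ centered ellipsoids, then $\operatorname{vol}\mathcal L(K)\le T_{n,p}\operatorname{vol}K$, and this constant is best possible when $p$ divides $n$. The infimum of the volumes in the family (1.4) is at most $e^{p-1}\operatorname{vol}\mathcal L(K)$.*

PROOF: The bounds on $\operatorname{vol}\mathcal L(K)$ follow from Theorems 2.3 and 2.4.

For their optimality, consider $Z$ with $k=n$. By uniqueness, $\mathcal L(Z)$ is invariant under the orthogonal group of each factor of $Z$. It therefore has the form $\{\sum t_i|\Pi_ix|^2\le1\}$, summed over the nonzero factors. Such an ellipsoid contains $Z$ exactly when $\sum t_i\le1$. By (2.2),

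$$\operatorname{vol}\mathcal L(Z)=S_{n,p}\operatorname{vol}Z.$$

The body $Z$ is a sum of $p$ ellipsoids and a Hausdorff limit of intersections of $p$ ellipsoids. The ratio $\operatorname{vol}\mathcal L(K)/\operatorname{vol}K$ is continuous on centered convex bodies, so both optimality claims follow.

For the remaining assertions, note that $\mathcal L(K)^\circ\subset K^\circ$, whence $\omega_n^2\le\operatorname{vol}K^\circ\operatorname{vol}\mathcal L(K)$. In case (i), combine this with (2.5). In case (ii), apply Theorem 2.1 to $K^\circ=\operatorname{co}\bigcup_iE(A_i^{-1})$. The ellipsoids $E(\sum\alpha_iA_i^{-1})$ are the polars of those in (1.4). □

A nondegenerate parallelotope, the polytope treated in [16, Section 3], is a translate of a sum of $n$ centered segments. By Theorem 2.3 it is a worst case for the outer rule with $p=n$.

**PROPOSITION 3.2.** (Inner approximation). *Let $K\subset\mathbb R^n$ have nonempty interior. If $K$ is an inverse sum of $p$ centered ellipsoids, then*

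$$\operatorname{vol}K\le D_{n,p}\operatorname{vol}\mathcal J(K)\le2^{(p-1)/2}\operatorname{vol}\mathcal J(K),$$

*and $D_{n,p}$ is best possible. If $K$ is the convex hull of $p$ centered ellipsoids, then $\operatorname{vol}K\le e^{p-1}\operatorname{vol}\mathcal J(K)$, and no constant below $D_{n,p}$ is valid.*

PROOF: The inequalities follow from Theorems 2.2 and 2.1. Since $\mathcal J(Z^\circ)=\mathcal L(Z)^\circ$, the preceding proof and (2.2) give $\operatorname{vol}Z^\circ=D_{n,p}\operatorname{vol}\mathcal J(Z^\circ)$. The body $Z^\circ$ is the convex hull of $p$ ellipsoids. It is also a Hausdorff limit of inverse sums of $p$ ellipsoids, as in the proof of Theorem 2.2. This proves both lower bounds. □
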